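\documentclass[aps,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{Lowest information temperature of binary Markov chains with power-law memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate, up to constant factors and without assuming weak correlations, the entropy-based information temperature $\tau$ of unbiased additive binary Markov chains. The memory function is a positive multiple of $r^{-\alpha}$, with range $N$ and total weight $\lambda<1$. The energy comes from a ferromagnetic pair interaction $r^{-\beta}$ of the same range, and entropy and energy are taken per symbol of an infinitely long block. For $1<\alpha<2$ and $\beta>\max(1,2\alpha-2)$ we prove that $1/\tau$ is of order $\lambda+N^{\alpha-2}\ln[1/(1-\lambda)]$, uniformly in $N$ and $\lambda$. At $N=\infty$ such a chain therefore has a positive lowest temperature, although for $\alpha\geqslant3/2$ its entropy vanishes as $\lambda\to1$. For $N=\infty$ and all $\alpha,\beta>1$ we find the order of $\tau$ as $\lambda\to1$. Zero temperature is approached exactly when $\alpha\geqslant2$ and $\beta>2$, or $\alpha=\beta=2$. For $N=\infty$ and $\beta=\alpha\uparrow2$, the lowest temperature is of order $1/\ln[1/(2-\alpha)]$.
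\end{abstract}
\maketitle

\section{Introduction}

In thermodynamics, the relation $1/T=dS/dE$ turns two functions of state into a temperature. Usatenko, Melnyk, Pritula, and Yampol'skii~\cite{UMPY} applied it to random binary sequences. They assign a fictive Ising energy to the symbols, vary the amplitude of the memory of a Markov chain, and call the ratio of the increments of energy and Shannon entropy the information temperature $\tau$.

For step-wise memory of length $N\leqslant3$ they found $\tau$ exactly. It falls from infinity to zero as the total weight $\lambda$ of the memory function grows from $0$ to $1$. For the power-law memory $r^{-\alpha}$, which they use for literary texts, with the interaction $r^{-\beta}$, they obtained $1/\tau\propto\lambda$ from the weak-correlation expansion of the entropy~\cite{MU}. They also suggested that, for one-parametric families running from white noise to maximal persistence, the interval of the parameter corresponds to $0<\tau<\infty$. The power-law chain is one of their examples.

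Later work introduced an information heat capacity~\cite{UP}. It also extended the temperature to strongly correlated additive chains, by fitting a step-wise chain and adopting an interpolation formula as the definition~\cite{UMP}. To our knowledge, the derivative $dS/dE$ itself has been evaluated for $N>3$ only under weak correlations. The chain with $\lambda=1$ and $N=\infty$ is known in probability theory from the work of Hammond and Sheffield~\cite{HS}. They showed that it has nontrivial stationary states for $\alpha<3/2$ and only frozen ones for $\alpha>3/2$, and they noted a second change of behavior at $\alpha=2$, where the mean lag becomes finite.

A qualitative argument indicates that long memory may obstruct cooling. A nearly ordered chain contains rare defects. If the memory is short, a finite fraction of them is created by noise, whose rate is $1-\lambda$. Each such defect brings about $\ln[1/(1-\lambda)]$ units of entropy, and for a short-range interaction it costs a bounded energy. Hence $\tau\to0$. If the mean lag is infinite, almost all defects are copies of earlier ones. A copy is much less surprising, and the entropy per defect may stay bounded.

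We prove that this obstruction is real and find its size. For $1<\alpha<2$ and $\beta>\max(1,2\alpha-2)$,
\begin{equation}\label{main}
c\left(\lambda+N^{\alpha-2}\ln\frac1{1-\lambda}\right)\leqslant\frac1\tau\leqslant
C\left(\lambda+N^{\alpha-2}\ln\frac1{1-\lambda}\right),
\end{equation}
with positive constants independent of $N$ and $\lambda$. Thus the linear law of Ref.~\cite{UMPY} gives the right order of magnitude until $1-\lambda$ is exponentially small in $N^{2-\alpha}$. At $N=\infty$ the low-temperature part of the scale is missing altogether. The proof expresses the derivative of the entropy through the total lifetime of annihilating random walkers, and then compares many walkers with a single pair.

Section~\ref{Def} fixes the model and introduces the walkers. Equation~\eqref{main} is proved in Section~\ref{Finite}. Section~\ref{Infinite} treats all $\alpha,\beta>1$ at $N=\infty$, as well as the vicinity of the threshold $\alpha=2$. Section~\ref{Concl} discusses the consequences, and two technical arguments are placed in the Appendices.

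\section{General definitions}\label{Def}

\subsubsection{Additive chain with power-law memory}

Let $s_i=\pm1$, $i\in\mathbb{Z}$, let $f$ be a probability distribution on the positive integers, and let $0<\lambda<1$. The unbiased additive chain~\cite{MUY} with memory function $F(r)=\lambda f(r)$ is defined by
\begin{equation}\label{chain}
P(s_i=\pm1|s_{i-1},s_{i-2},\ldots)=\frac{1\pm m_i}{2},\qquad m_i=\lambda\sum_{r\geqslant1}f(r)s_{i-r}.
\end{equation}
Equivalently, $s_i$ copies $s_{i-r}$ with probability $\lambda f(r)$ and is a fair coin with probability $1-\lambda$. Tracing the copies back to a coin constructs a stationary chain. We denote its averages by $\langle\cdot\rangle$ and put $K(r)=\langle s_0s_r\rangle$.

Unless stated otherwise, the memory and the interaction are
\begin{equation}\label{power}
f(r)=r^{-\alpha}/Z,\qquad \varepsilon(r)=r^{-\beta},\qquad 1\leqslant r\leqslant N,
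\end{equation}
and both vanish for $r>N$. Here $\alpha,\beta>1$, $1\leqslant N\leqslant\infty$, and the normalizing constant satisfies $1\leqslant Z\leqslant\zeta(\alpha)$. We write
\[
\gamma=\alpha-1,\qquad \delta=1-\lambda,\qquad L=\ln(1/\delta).
\]
The notation $x\lesssim y$ means $x\leqslant Cy$ with $C$ depending only on $\alpha$ and, where the energy is involved, on $\beta$. The notation $x\asymp y$ means $x\lesssim y\lesssim x$. A prime denotes $d/d\lambda$.

\subsubsection{Entropy, energy, and temperature}

The entropy per symbol is the mean entropy of the distribution~\eqref{chain}. Expansion in $m_0$ gives
\begin{equation}\label{h}
h=\sum_{k\geqslant1}\frac{1-M_k}{2k(2k-1)},\qquad M_k=\langle m_0^{2k}\rangle .
\end{equation}
The energy per symbol, counted from the ordered state, and the temperature are
\begin{equation}\label{tau}
E=\sum_{r\geqslant1}\varepsilon(r)[1-K(r)],\qquad \frac1\tau=\frac{h'}{E'}.
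\end{equation}
This is the long-block definition of Ref.~\cite{UMPY}, Section~IV\,B and Appendix~C, except that we count each pair of symbols once rather than twice.

\subsubsection{Annihilating walkers}

For a list of sites $\bx=(x_1,\ldots,x_{2k})$, with repetitions allowed, put $\cK(\bx)=\langle s_{x_1}\cdots s_{x_{2k}}\rangle$. Let $\bx^{ij}$ be the list with entries $i$ and $j$ deleted.

Place walker number $i$ at $x_i$ and give it its own sequence of independent lags with law $f$. Walkers that share a site are removed in pairs, in the order of their numbers. Then the rightmost walker jumps to the left by its next lag. If it lands on another walker, both are removed, and the procedure is repeated. Let $\sigma\leqslant\infty$ be the total number of jumps. We set $\lambda^\sigma=\sigma\lambda^\sigma=0$ when $\sigma=\infty$, and write $\Ex$ for the average over the lags.

The identity in the next lemma is a form of the voter-model duality~\cite{Griffeath}. Backward walks were applied to chains of this type in Refs.~\cite{HS,DP}. Inequality~\eqref{gauss} is an analogue of Newman's Gaussian inequality~\cite{Newman}.

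\begin{lemma}\label{walk}
Let $f$ be any distribution, and put $D_k=\lambda M_k'$ and $M_0=1$. Then $\cK(\bx)=\Ex\lambda^\sigma$, and
\begin{align}
\cK(\bx)&\leqslant\sum_{j>1}K(x_1-x_j)\,\cK(\bx^{1j}),\label{gauss}\\
\cK'(\bx)&\leqslant\sum_{i<j}K'(x_i-x_j)\,\cK(\bx^{ij}),\label{pairs}\\
D_k&\leqslant k(2k-1)D_1M_{k-1}.\label{Dk}
\end{align}
\end{lemma}

\begin{proof}
Removal of a pair corresponds to $s_x^2=1$. Conditioning on the past of the rightmost occupied site $x$ replaces $s_x$ by $m_x$, which amounts to one jump and one factor $\lambda$. After $n$ iterations the unfinished terms contribute at most $\lambda^n$. This proves the identity. The same argument makes all odd correlators vanish, so the stationary chain is unique.

Let $\sigma_{ij}$ be the number of jumps when walkers $i,j$ are run alone, and $\sigma^{ij}$ the number when all the others are run without them. These two variables are independent. Suppose that, in the full system, $\sigma<\infty$ and $i,j$ remove each other. Then the two groups do not interact, and a walker that jumps is always the rightmost one of its group. Each group therefore evolves as it would alone. It follows that $\sigma=\sigma_{ij}+\sigma^{ij}$, and that $\sigma$ is the sum of $\sigma_{ij}$ over the removed pairs. Hence
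\[
\lambda^\sigma\leqslant\sum_{j>1}\lambda^{\sigma_{1j}}\lambda^{\sigma^{1j}},\qquad
\sigma\lambda^\sigma\leqslant\sum_{i<j}\sigma_{ij}\lambda^{\sigma_{ij}}\lambda^{\sigma^{ij}}.
\]
Averaging gives Eqs.~\eqref{gauss} and \eqref{pairs}.

By Eq.~\eqref{chain}, $M_k=\Ex\lambda^\sigma$ for $2k$ walkers that each begin with a compulsory jump from the origin, these jumps being included in $\sigma$. The second inequality above holds for this system as well, and its average is Eq.~\eqref{Dk}.
\end{proof}

Thus $K(r)$ and $M_k$ are power series in $\lambda$ with non-negative coefficients of sum at most one. In particular, $h$ and $E$ are decreasing and concave in $\lambda$, and $\tau$ is positive and continuous. The series for $M_k$ has no terms below $\lambda^{2k}$, and $n\lambda^n\leqslant(1-\lambda^n)/\delta$. Therefore
\begin{equation}\label{basic}
2kM_k\leqslant D_k\leqslant\frac{1-M_k}{\delta},\qquad
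\lambda|h'|=\sum_{k\geqslant1}\frac{D_k}{2k(2k-1)}\leqslant\frac h\delta .
\end{equation}

\subsubsection{Spectral form of the correlation function}

Put $\hat f(\theta)=\sum_rf(r)e^{ir\theta}$ and
\[
S(\theta)=|1-\lambda\hat f(\theta)|^{-2},\qquad G=\frac1\pi\int_0^\pi S\,d\theta,\qquad
A(r)=\frac1\pi\int_0^\pi(1-\cos r\theta)S\,d\theta .
\]
The differences $s_i-m_i$ are uncorrelated and have variance $1-M_1$, so the spectral density of the chain is $(1-M_1)S$. The condition $K(0)=1$ gives the standard autoregressive formulas
\begin{equation}\label{spectral}
1-M_1=1/G,\qquad 1-K(r)=A(r)/G .
\end{equation}
Since $\mathrm{Re}(1-\hat f)\geqslant0$, for $\lambda\geqslant1/2$ we have
\begin{equation}\label{omega}
S(\theta)\asymp[\delta+\omega(\theta)]^{-2},\qquad \omega(\theta)=|1-\hat f(\theta)| .
\end{equation}

\begin{lemma}\label{deriv}
For the memory~\eqref{power} and $\lambda\geqslant1/2$,
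\begin{equation}\label{three}
K'(r)\lesssim A(r)D_1,\qquad K'(1)\geqslant\frac{D_1}{4},\qquad
D_1\gtrsim\frac{\delta}{G^2}\int_0^\pi S^2d\theta .
\end{equation}
\end{lemma}

\begin{proof}
We have $D_1=\lambda G'/G^2$ and $D_1\geqslant2M_1\geqslant2\lambda^2f(1)^2\gtrsim1\geqslant1/G$. With $u=(1-\lambda\hat f)^{-1}$, differentiation gives $\lambda S'=2S(\mathrm{Re}\,u-1)$.

Because $|\lambda\hat f|<1$, we have $\mathrm{Re}\,u\geqslant1/2$. So $\lambda S'\geqslant-S$ and $\lambda A'(r)\geqslant-A(r)$. Equation~\eqref{spectral} now yields $\lambda K'(r)\leqslant A(r)(D_1+1/G)$, which is the first claim. The third claim follows from $\mathrm{Re}\,u\geqslant\delta S$ and
\[
D_1+\frac2G=\frac{2}{\pi G^2}\int_0^\pi S\,\mathrm{Re}\,u\,d\theta .
\]

For the second claim, compare
\[
M_1=\lambda^2\sum_{r,t}f(r)f(t)K(r-t),\qquad K(1)=\lambda\sum_{d\geqslant0}f(d+1)K(d).
\]
As $f$ is non-increasing, the pairs with $|r-t|=d$ have total weight at most $2f(d+1)$. Every coefficient of the series $M_1$ is thus bounded by the corresponding coefficient of $2\lambda K(1)$. Since $K(1)$ has no constant term, $D_1\leqslant4\lambda^2K'(1)$.
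\end{proof}

\section{Temperature of $N$-step chains with slowly decaying memory}\label{Finite}

In this section $1<\alpha<2$, except in Lemma~\ref{entropy}. Up to the final subsection we assume $\lambda\geqslant1/2$. We put $\rho=N^{2-\alpha}$, which is the order of the mean lag. For $N=\infty$ all terms containing $1/\rho$ are zero.

\subsection{Correlation function}

For $0<\theta\leqslant\pi$,
\begin{equation}\label{omegaN}
\omega(\theta)\asymp\min(\theta^\gamma,\rho\theta).
\end{equation}
The upper bound follows from $\omega\leqslant\sum_rf(r)\min(2,r\theta)$. If $N\theta\leqslant1$, then $\mathrm{Im}\hat f\gtrsim\theta\sum_rrf(r)\gtrsim\rho\theta$. If $N\theta>1$, the terms $r\leqslant\lceil1/\theta\rceil$ give $\mathrm{Re}(1-\hat f)\gtrsim\theta^\gamma$.

Consequently $S\asymp(\delta+\theta^\gamma)^{-2}+(\delta+\rho\theta)^{-2}$, and integration gives
\begin{equation}\label{G}
G\asymp G_\infty+\frac1{\delta\rho},\qquad A(r)\lesssim a(r)\quad(1\leqslant r\leqslant N),
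\end{equation}
where
\[
G_\infty=\begin{cases}1,&\gamma<1/2,\\ L,&\gamma=1/2,\\ \delta^{1/\gamma-2},&\gamma>1/2,\end{cases}
\qquad
a(r)=\begin{cases}1,&\gamma<1/2,\\ \ln(er),&\gamma=1/2,\\ r^{2\gamma-1},&\gamma>1/2.\end{cases}
\]
The second term of $S$ contributes $O(r/\rho^2)$ to $A(r)$, and $r/\rho^2\leqslant r^{2\gamma-1}\leqslant a(r)$ for $r\leqslant N$. Finally, $S\asymp\delta^{-2}$ for $\theta\leqslant\max(\delta^{1/\gamma},\delta/\rho)$, so Lemma~\ref{deriv} gives
\begin{equation}\label{D1}
\delta D_1G^2\gtrsim\delta^{1/\gamma-2}+\frac1{\delta\rho}.
\end{equation}

\subsection{Entropy}

Apart from the contribution of the noise, the entropy is comparable to a pair energy with coupling $f(r)\ln(er)$.

\begin{lemma}\label{entropy}
For every $\alpha>1$, every $N$, and $\lambda\geqslant1/2$,
\begin{equation}\label{hB}
h\asymp\delta L+\frac BG,\qquad B=\sum_rf(r)\ln(er)\,A(r-1).
\end{equation}
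\end{lemma}

\begin{proof}
Let $V=\{r:s_{-r}\neq s_{-1}\}$ and $p=\sum_{r\in V}f(r)$. Given the past, $s_0\neq s_{-1}$ with probability $q=\delta/2+\lambda p\leqslant1-f(1)/2$. The entropy of this choice is comparable to $\varphi(q)$, where $\varphi(x)=x\ln(e/x)$. On $[0,1]$ the function $\varphi$ is increasing, concave, and subadditive. Hence $\varphi(q)\asymp\delta L+\varphi(p)$, and
\[
\varphi(p)\leqslant\sum_{r\in V}\varphi(f(r))\lesssim\sum_{r\in V}f(r)\ln(er).
\]
Conversely, for $p>0$, Jensen's inequality for the weights $f(r)/p$ on $V$ gives
\[
\sum_{r\in V}f(r)\ln(er)\leqslant p+\frac{2p}{\gamma}\ln\Big(\frac1p\sum_rf(r)r^{\gamma/2}\Big)\lesssim\varphi(p).
\]
It remains to average, using $P(r\in V)=A(r-1)/(2G)$.
\end{proof}

For $\alpha<2$, Eq.~\eqref{G} shows that $B\lesssim1$. The temperature, however, involves the derivative of $h$, and for $\alpha\leqslant3/2$ the bound $\lambda|h'|\leqslant h/\delta$ is too crude. The following estimate is the main step.

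\begin{lemma}\label{key}
For $1<\alpha<2$, every $N$, and $\lambda\geqslant1/2$, we have $|h'|\asymp(1+L/\rho)D_1$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} The term $k=1$ in Eq.~\eqref{basic} gives $|h'|\geqslant D_1/2$. This suffices unless $L\geqslant C\rho$ with a large constant $C$. In that case we use $D_k\geqslant2kM_k\geqslant2kM_1^k$ and $G\gtrsim1/(\delta\rho)$:
\[
|h'|\geqslant\sum_{k\geqslant1}\frac{M_1^k}{2k-1}\geqslant\frac12\ln G\geqslant\frac L4 .
\]
Since $D_1\leqslant1/(\delta G)\lesssim\rho$, we get $|h'|\gtrsim(L/\rho)D_1$.

\emph{Upper bound when $\gamma>1/2$ or $\delta\rho G_\infty\leqslant1$.} Here the right-hand side of Eq.~\eqref{D1} is at least of order $G$, so $1/\delta\lesssim GD_1$. By Eqs.~\eqref{basic} and \eqref{hB},
\[
|h'|\lesssim hGD_1\lesssim(1+\delta LG)D_1\lesssim(1+L/\rho)D_1 .
\]
The last step uses $\delta LG_\infty\lesssim1$, which holds because $\gamma<1$.

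\emph{Upper bound when $\gamma<1/2$ and $\delta\rho>1$.} Now $G\asymp1$. Put $k_0=\delta\rho\leqslant N$. Since $D_k\leqslant1/\delta$, the terms $k>k_0$ of the series~\eqref{basic} contribute $O(1/(\delta^2\rho))$, which is $O(D_1)$ by Eq.~\eqref{D1}. By Eq.~\eqref{Dk}, the other terms contribute at most $D_1\sum_{k\leqslant k_0}M_{k-1}$. It is therefore enough to prove that $M_k\lesssim k^{-2}$ for $1\leqslant k\leqslant k_0$.

Let $X=(s_{-1}+\dots+s_{-k})/k$. From the spectral density,
\[
\langle X^2\rangle\lesssim\int_0^\pi\min\big(1,(k\theta)^{-2}\big)\theta^{-2\gamma}d\theta+\frac1{\delta\rho}\lesssim k^{2\gamma-1}.
\]
Iteration of Eq.~\eqref{gauss} gives $\langle X^{2j}\rangle\leqslant(2j-1)!!\,\langle X^2\rangle^j$. Fixing $j\geqslant2/(1-2\gamma)$, we obtain $P(|X|>1/2)\lesssim k^{-2}$. If $|X|\leqslant1/2$, each sign occurs at least $k/4$ times among these $k$ symbols, and so $|m_0|\leqslant1-kf(k)/2$. Thus
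\[
M_k\leqslant P(|X|>1/2)+\exp(-k^{1-\gamma}/Z)\lesssim k^{-2}.
\]

\emph{Upper bound when $\gamma=1/2$ and $\delta\rho L>1$.} Now $G\asymp L$, and Eq.~\eqref{D1} gives $D_1\gtrsim1/(\delta L^2)=e^L/L^2$. As before, the terms $k>L^2$ contribute $O(1/(\delta L^2))=O(D_1)$. In Appendix~\ref{AppA} we prove that
\begin{equation}\label{border}
D_k\lesssim\exp(k^{2/5})+D_1k^{14/15}\ln^2(ek).
\end{equation}
Hence the terms $k\leqslant L^2$ contribute $O(\exp(L^{4/5})+D_1)=O(D_1)$.
\end{proof}

\subsection{Energy}

By Lemma~\ref{deriv} and Eq.~\eqref{G},
\begin{equation}\label{Eprime}
\frac{D_1}{4}\leqslant K'(1)\leqslant|E'|\lesssim D_1\sum_{r\geqslant1}r^{-\beta}a(r).
\end{equation}
The last series converges when $\beta>\max(1,2\gamma)$. The lower bound uses only $\varepsilon\geqslant0$ and $\varepsilon(1)=1$.

\subsection{Temperature}

\begin{theorem}\label{T1}
Let $1<\alpha<2$ and $\beta>\max(1,2\alpha-2)$. For all $1\leqslant N\leqslant\infty$ and $0<\lambda<1$,
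\[
\frac1\tau\asymp\lambda+N^{\alpha-2}\ln\frac1{1-\lambda}.
\]
The upper bound on $1/\tau$ holds, with a constant depending only on $\alpha$, for every summable interaction $\varepsilon\geqslant0$ with $\varepsilon(1)=1$.
\end{theorem}

\begin{proof}
For $\lambda\geqslant1/2$, combine Lemma~\ref{key} with Eq.~\eqref{Eprime}. Let $\lambda\leqslant1/2$. The series for $\ln2-h$ has non-negative coefficients of sum at most $\ln 2$, and it begins with $\frac12\lambda^2\sum_rf(r)^2$. Hence $|h'|\asymp\lambda$. Likewise $f(1)\leqslant K'(1)\leqslant|E'|\lesssim\sum_r\varepsilon(r)$. Finally, $L/\rho\lesssim\lambda$ in this range.
\end{proof}

At $N=1$ the theorem agrees with the exact result $1/\tau=\mathrm{artanh}\,\lambda$ of Ref.~\cite{UMPY}. At $N=\infty$ it gives $\tau\geqslant1/C$ for all $\lambda$, with $C$ from Eq.~\eqref{main}. For finite $N$, a temperature $\tau\leqslant1/(2C)$ requires
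\begin{equation}\label{cost}
1-\lambda\leqslant\exp\left(-\frac{N^{2-\alpha}}{2C\tau}\right).
\end{equation}

\section{Temperature of chains with infinite memory}\label{Infinite}

Let $N=\infty$ and let $\delta$ be small. Theorem~\ref{T1} covers all $\beta>1$ when $\alpha\leqslant3/2$, so in the next two subsections $\alpha>3/2$.

\subsection{Entropy}

For $\alpha<2$, Eq.~\eqref{omegaN} gives $\omega\asymp\theta^\gamma$. For $\alpha=2$ we have $\omega\asymp\theta\ln(2\pi/\theta)$, see Eq.~\eqref{B1}. For $\alpha>2$ we have $\omega\asymp\theta$, because the mean lag is finite and positive and $\omega\geqslant f(1)(1-\cos\theta)$.

Put $\theta_0=\delta^{1/\gamma}$, $\delta/L$, and $\delta$ in these three cases, respectively. Then $S\asymp\delta^{-2}$ for $\theta<\theta_0$ and $S\asymp\omega^{-2}$ for $\theta>\theta_0$. Integration gives $G\asymp\theta_0/\delta^2$.

Since $S\geqslant1/4$, we always have $A(1)\gtrsim1$ and $B\gtrsim1$. For $\alpha<2$ we already know that $B\lesssim1$. The same holds for $\alpha>2$, where $A(r)\lesssim r$. For $\alpha=2$, Eq.~\eqref{B2} gives
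\[
B\asymp\frac{\theta_0^2L}{\delta^2}+\int_{\theta_0}^\pi\frac{d\theta}{\theta\ln(2\pi/\theta)}\asymp\ln L .
\]
With Lemma~\ref{entropy} we obtain
\begin{equation}\label{hG}
G\asymp\begin{cases}\delta^{1/\gamma-2},&\alpha<2,\\ 1/(\delta L),&\alpha=2,\\ 1/\delta,&\alpha>2,\end{cases}
\qquad
hG\asymp\begin{cases}1,&\alpha<2,\\ \ln L,&\alpha=2,\\ L,&\alpha>2.\end{cases}
\end{equation}

\subsection{Energy}

For $1<\beta<3$, splitting the sum at $r=\lceil1/\theta\rceil$ gives $\sum_rr^{-\beta}(1-\cos r\theta)\asymp\theta^{\beta-1}$. By Eq.~\eqref{spectral},
\[
EG\asymp\frac{\theta_0^\beta}{\delta^2}+\int_{\theta_0}^\pi\frac{\theta^{\beta-1}}{\omega(\theta)^2}\,d\theta .
\]
With $\beta_c=\min(2\alpha-2,2)$, this yields
\begin{equation}\label{EG}
EG\asymp\begin{cases}1,&\beta>\beta_c,\ \text{or}\ \alpha=\beta=2,\\
L,&\beta=\beta_c,\ \alpha\neq2,\\ \theta_0^\beta/\delta^2,&\beta<\beta_c.\end{cases}
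\end{equation}
The first line also holds for $\beta\geqslant3$, since $EG$ then lies between $A(1)$ and its value at $\beta=5/2$.

\subsection{Temperature}

\begin{theorem}\label{T2}
Let $N=\infty$, $\alpha,\beta>1$, and $\beta_c=\min(2\alpha-2,2)$. As $\delta=1-\lambda\to0$, the temperature $\tau$ has the following order, where $L=\ln(1/\delta)$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{||c|c|c|c||}
\hline
 & $\beta>\beta_c$ & $\beta=\beta_c$ & $\beta<\beta_c$\\
\hline
$1<\alpha<2$ & $1$ & $L$ & $\delta^{\beta/(\alpha-1)-2}$\\
\hline
$\alpha=2$ & $1/\ln L$ & $1/\ln L$ & $\delta^{\beta-2}/(L^\beta\ln L)$\\
\hline
$\alpha>2$ & $1/L$ & $1$ & $\delta^{\beta-2}/L$\\
\hline
\end{tabular}
\end{center}
In particular, $\inf_\lambda\tau=0$ if and only if either $\alpha\geqslant2$ and $\beta>2$, or $\alpha=\beta=2$.
\end{theorem}

\begin{proof}
For $\alpha\leqslant3/2$ only the first column occurs, and Theorem~\ref{T1} applies. Let $\alpha>3/2$, and let $y(\delta)$ be either $h$ or $E$. By Eqs.~\eqref{hG} and \eqref{EG}, $y$ is comparable to a positive power of $\delta$ times powers of $L$ and $\ln L$. So there is a constant $C>1$ such that $y(C\delta)\geqslant2y(\delta)$ for small $\delta$. As $y$ is concave and non-negative,
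\[
\frac{y(\delta)}{C\delta}\leqslant\frac{y(C\delta)-y(\delta)}{(C-1)\delta}\leqslant\frac{dy}{d\delta}\leqslant\frac{y(\delta)}{\delta}.
\]
Therefore $\tau\asymp EG/(hG)$, which gives the table. The last statement follows because $\tau$ is positive and continuous on $(0,1)$ and diverges as $\lambda\to0$.
\end{proof}

On the line $\beta=\alpha$, which Ref.~\cite{UMPY} uses for texts, the lowest temperature is thus positive exactly for $\alpha<2$. It vanishes very slowly at the threshold, as we prove in Appendix~\ref{AppB}.

\begin{theorem}\label{T3}
Let $N=\infty$ and $7/4\leqslant\alpha=\beta<2$. With absolute positive constants $c$ and $C$,
\[
\frac{c}{\ln[1/(2-\alpha)]}\leqslant\inf_{0<\lambda<1}\tau\leqslant\frac{C}{\ln[1/(2-\alpha)]}.
\]
\end{theorem}

\section{Conclusion and discussion}\label{Concl}

\textbf{What is proved.} The results concern the unbiased persistent chains~\eqref{chain}, \eqref{power} and the long-block temperature~\eqref{tau}.

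i. For $1<\alpha<2$ and $N=\infty$, the temperature has a positive lower bound that is common to all summable ferromagnetic pair interactions with $\varepsilon(1)=1$. For finite $N$, going well below this bound requires the exponentially weak noise of Eq.~\eqref{cost}.

ii. For $1<\alpha<2$ and $\beta>\max(1,2\alpha-2)$, Eq.~\eqref{main} gives the exact order of $\tau$ for every $N$ and $\lambda$.

iii. For $N=\infty$, Theorem~\ref{T2} gives the order of $\tau$ near maximal persistence for all $\alpha,\beta>1$. In particular, the restriction $\alpha<2$ in item i cannot be relaxed.

\textbf{Discussion.} For $N=\infty$ and $3/2\leqslant\alpha<2$, Eqs.~\eqref{spectral}, \eqref{G}, and \eqref{hB} give $h\to0$ and $K(r)\to1$ as $\lambda\to1$. Such a chain orders completely without becoming cold. Hence a family that runs from white noise to perfect order need not cover the interval $0<\tau<\infty$.

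If $N=\infty$ and $1<\beta<\beta_c$, then $\tau$ diverges at both ends of the family. Every sufficiently high temperature is then shared by an almost random chain and an almost frozen one. The heat capacity $\tau\,dh/d\tau$ of Ref.~\cite{UP} is negative for some $\lambda$.

The interval $1<\alpha<2$ is also the one in which Dyson~\cite{Dyson} proved ordering of the Ising chain with interaction $r^{-\alpha}$. Our proofs do not use the Ising correspondence, and it would be interesting to know whether the two facts are directly related. We have not determined the optimal constants, or proved that $\tau$ has a limit where it stays of order one. The temperatures defined through $(N+1)$-words~\cite{UMPY} or through a fitted step-wise chain~\cite{UMP} are different quantities and are not covered here.

\appendix

\section{The exponent $\alpha=3/2$}\label{AppA}

We prove Eq.~\eqref{border} for $\gamma=1/2$, every $N$, and $\lambda\geqslant1/2$. The idea is to let most of the walkers disappear before applying Eq.~\eqref{pairs}.

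Let $b=\lceil\exp(k^{2/5})\rceil$ and $J=\{-b,\ldots,-1\}$. Draw $2k$ arrows from the origin and one arrow from each site of $J$. All arrows point to the left and have independent lengths with law $f$. Following the arrows, we obtain $2k$ paths from the origin. Each path ends with an arrow that lands to the left of $J$, which we call its exit. Let $n$ be the number of distinct exits.

After the compulsory jumps no site is left twice, because the rightmost occupied position strictly decreases. We may therefore move the walkers that represent $M_k$ along these arrows until $J$ is empty. This takes at most $2k+b$ jumps. The surviving walkers then sit at the ends of distinct exits, at mutual distances at most $N$, and we continue with fresh lags. Equation~\eqref{pairs} gives
\[
D_k\leqslant2k+b+\Ex\sum_{i<j}K'(x_i-x_j),
\]
where the sum runs over pairs of survivors.

By Eqs.~\eqref{three} and \eqref{G}, $K'(d)\lesssim D_1\ln(ed)$ for $1\leqslant d\leqslant N$. The distance between the ends of two exits is at most the larger of their lengths. Condition on which arrows land in $J$ and on their lengths. This determines the set of exits. The length $R$ of each exit then has law $f$ conditioned to exceed some number in $[0,b]$, so the conditional mean of $\ln(eR)$ is $O(\ln b)$. A finite cutoff $N$ only lowers this mean. Hence
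\begin{equation}\label{A1}
D_k\lesssim b+D_1\ln b\;\Ex[n(n-1)] .
\end{equation}

We now use Reimer's inequality~\cite{Reimer}: for a product measure on a finite product space, the probability that two events are forced by disjoint sets of coordinates is at most the product of their probabilities. Correlation bounds of this kind are familiar for coalescing walks~\cite{BK}. Our coordinates are the arrow lengths, with all values above $b$ identified. The event that a given arrow is an exit is forced by the arrows of one path ending with it. Paths with different exits share no arrow. Summing over ordered pairs of distinct arrows, we get
\begin{equation}\label{A2}
\Ex[n(n-1)]\leqslant(\Ex n)^2 .
\end{equation}

For $r\leqslant\min(b,N)$, let $\pi_r$ be the probability that the paths from $-1$ and $-r$ do not meet in $J$. We claim that $\pi_r\lesssim\ln(er)/\ln b$. This is trivial for $r>b/2$. Otherwise put $t=\lceil b^{1/4}\rceil\geqslant2$ and start two walkers at $-1$ and $-r$. If they do not meet in $J$, then either $\sigma>t$, or the first $t$ lags have sum greater than $b/2$. (If fewer than $t$ jumps are made, we complete the list with fresh lags.) Equations~\eqref{spectral} and \eqref{G}, taken at the amplitude $1-1/t$, give
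\[
(1-e^{-1})P(\sigma>t)\leqslant1-\Ex(1-1/t)^\sigma\lesssim\frac{\ln(er)}{\ln t}.
\]
The second event has probability at most $(2t/b)\sum_df(d)\min(d,b)\lesssim b^{-1/4}$. This proves the claim.

All paths that meet the path from $-1$ inside $J$ have the same exit. The expected number of arrows from the origin that jump over $J$ is $O(kb^{-1/2})=O(1)$. The site $-r$ receives an arrow from the origin with probability at most $\min(1,2kf(r))$. Therefore
\[
\Ex n\lesssim1+\frac1{\ln b}\sum_{r\geqslant1}\min(1,kr^{-3/2})\ln(er)\lesssim k^{2/3-2/5}\ln(ek).
\]
Substitution into Eqs.~\eqref{A2} and \eqref{A1} gives Eq.~\eqref{border}, since $2/5+2(2/3-2/5)=14/15$.

\section{Exponents close to $\alpha=2$}\label{AppB}

Let $N=\infty$, $\lambda\geqslant1/2$, and $\kappa=2-\alpha\in[0,1/4]$. All constants in this Appendix are absolute. In this range of $\alpha$ the same is true of the constants in the proofs of Lemmas~\ref{deriv} and \ref{entropy}. We first show that
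\begin{align}
\omega(\theta)&\asymp\theta g(\theta),\qquad g(\theta)=\int_\theta^{2\pi}t^{-1-\kappa}dt,\label{B1}\\
B&\asymp\int_0^\pi\frac{\theta^\gamma\ln(2\pi/\theta)}{[\delta+\theta g(\theta)]^2}\,d\theta .\label{B2}
\end{align}
The upper bound in Eq.~\eqref{B1} follows from $\omega\leqslant\sum_rf(r)\min(2,r\theta)$ and $g(\theta)\gtrsim\theta^{-\kappa}$. For $\theta\geqslant1/2$, the lower bound follows from $\omega\geqslant f(1)(1-\cos\theta)$. For $\theta\leqslant1/2$, we write $r^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{-rt}dt$ and sum over $r$:
\[
\mathrm{Im}\hat f(\theta)=\frac{\sin\theta}{2Z\Gamma(\alpha)}\int_0^\infty\frac{t^{\alpha-1}dt}{\cosh t-\cos\theta}\gtrsim\theta\int_\theta^{2\pi}t^{\alpha-3}dt .
\]
Splitting the sum at $r-1=\lceil1/\theta\rceil$ gives
\[
\sum_rf(r)\ln(er)\,[1-\cos(r-1)\theta]\asymp\theta^\gamma\ln(2\pi/\theta).
\]
Together with Eqs.~\eqref{omega} and \eqref{B1}, this proves Eq.~\eqref{B2}.

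\begin{proof}[Proof of Theorem~\ref{T3}]
Now $\kappa>0$. As $\delta\downarrow0$, the integral in Eq.~\eqref{B2} increases to a limit $B_*$. The substitution $y=\kappa\ln(2\pi/\theta)$ shows that
\[
B_*\asymp\int_{\kappa\ln2}^\infty\frac{ye^y\,dy}{(e^y-1)^2}\asymp\ln\frac1\kappa .
\]

Choose $\theta_0\in(0,\pi)$ with $\theta_0g(\theta_0)=\delta$. This is possible because $\pi g(\pi)>1$. For $0<\theta_1\leqslant\theta_2\leqslant\pi$,
\[
\frac{g(\theta_1)}{g(\theta_2)}\lesssim1+\Big(\frac{\theta_2}{\theta_1}\Big)^{\kappa}\ln\frac{\theta_2}{\theta_1}\lesssim\Big(\frac{\theta_2}{\theta_1}\Big)^{1/3}.
\]
Thus $\omega\lesssim\delta$ for $\theta\leqslant\theta_0$, and $\omega\gtrsim\delta(\theta/\theta_0)^{2/3}$ for $\theta\geqslant\theta_0$. It follows that $G\asymp\theta_0/\delta^2$ and $\int_0^\pi S^2d\theta\gtrsim\theta_0/\delta^4$. Lemma~\ref{deriv} then gives $|E'|\geqslant D_1/4\gtrsim1/(\delta G)$.

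Moreover, $g\gtrsim1$ implies $\theta_0\lesssim\delta$. So $g(\theta_0)\gtrsim\ln(2\pi/\theta_0)\gtrsim L$, and $\delta LG\asymp L/g(\theta_0)\lesssim1$. By Eqs.~\eqref{basic} and \eqref{hB},
\[
1/\tau\lesssim hG\lesssim1+B\lesssim\ln(1/\kappa).
\]
For $\lambda\leqslant1/2$ we have $1/\tau\lesssim1$, as in the proof of Theorem~\ref{T1}. This proves the lower bound on $\tau$.

Conversely, $h$ and $E$ vanish as $\lambda\to1$. Integrating $|E'|=\tau|h'|$ from $\lambda$ to $1$, we obtain $\inf\tau\leqslant E/h$ for every $\lambda$. Since $\beta=\alpha$ and $M_1=\langle s_0m_0\rangle=\lambda\sum_rf(r)K(r)$, we have $E=Z(1-M_1/\lambda)\leqslant Z/G$. Hence $\inf\tau\leqslant Z/(hG)\lesssim1/B$. Letting $\delta\to0$ gives $\inf\tau\lesssim1/B_*$.
\end{proof}

\end{document}
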